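# THE NUMBER OF LOCAL MINIMA OF BILINEAR MAXIMUM EIGENVALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods for bilinear matrix inequalities (BMIs) minimize the largest eigenvalue of a symmetric $m\times m$ matrix depending bilinearly on $n$ variables. We ask how many strict local minima such a function can have. For $n\ge2$ and $m\ge27\sqrt n$ the answer is $(m/\sqrt n)^{n+1}$, up to a factor $27^{n+1}$. In the same range, the largest number of connected components of a BMI feasible set and the largest number of strict local minima of a BMI program are both $(m/\sqrt n)^n$, up to a factor $27^n$. For fixed $n\ge2$, the orders $m^{n+1}$ and $m^n$ are already reached by operators with a single bilinear term.

**Key words.** Bilinear matrix inequality (BMI), eigenvalue optimization, local minima, connected components, Bézout inequality, determinantal variety.

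## 1. Introduction.

Controller design under structural constraints leads to bilinear matrix inequalities, and problems of realistic size are mostly treated by local methods. Noll and Apkarian [17] replace the matrix inequality by a condition on its largest eigenvalue and apply a spectral bundle method. Their convergence theory produces critical points. In particular, their constrained algorithm may end at an infeasible critical point of the maximum eigenvalue function, an outcome which they expect to be rare in practice.

It has long been known that several local minima can occur [11]. Here we ask how many there can be, given the size of the matrix and the number of variables.

**1.1. Three counting problems.** Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices and $\lambda_1$ the largest eigenvalue. As in [17], an operator $\mathcal B:\mathbb R^n\to\mathbb S^m$ is *bilinear* if

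$$\mathcal B(x)=A_0+\sum_{i=1}^n A_ix_i+\sum_{1\le i<j\le n}B_{ij}x_ix_j. \tag{1.1}$$

No squares occur, so $\lambda_1\circ\mathcal B$ is convex on every line parallel to a coordinate axis. We study the programs

$$\text{minimize } \lambda_1(\mathcal B(x)),\quad x\in\mathbb R^n, \tag{1.2}$$

$$\text{minimize } c^\top x\quad\text{subject to } \mathcal B(x)\preceq0. \tag{1.3}$$

Let $N_{\rm eig}(n,m)$ and $N_{\rm opt}(n,m)$ be the largest possible numbers of strict local minima of (1.2) and (1.3). Let $N_{\rm feas}(n,m)$ be the largest possible number of connected components of $\{x:\mathcal B(x)\preceq0\}$.

Classical estimates for real hypersurfaces [15], applied to $\det\mathcal B$, give bounds of the type $(Cm)^n$ for the number of components of the strictly feasible set. In the other direction, sets of structured stabilizing gains can have exponentially many components in the state dimension; see Feng and Lavaei [9] and Bu et al. [5]. Berkolaiko and Zelenko [3] develop a Morse theory for ordered eigenvalues, which bounds numbers of critical points from below in terms of the topology of the parameter space.

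Closest to our question is the work on the algebraic degree of semidefinite programming. Nie, Ranestad and Sturmfels [16] count the complex solutions of the optimality system for generic affine operators. Fawzi and Safey El Din [8] bound this number by $2^{m^2}$ using Bézout's theorem, and show that it reaches $2^{\Omega(m^2)}$ for suitable $n$ of order $m^2$. Henrion, Naldi and Safey El Din [14] use multilinear Bézout bounds for systems in which a basis of the kernel is an unknown. These counts of complex solutions give no lower bound for local minima, which must be real, belong to the largest eigenvalue, and minimize. We know of no earlier determination of the order of the three numbers above.

**1.2. Purpose.** Our main result, Theorem 4.7, states that for $n\ge2$ and $m\ge27\sqrt n$,

$$\Big(\frac{m}{27\sqrt n}\Big)^{n+1}\le N_{\rm eig}(n,m)\le\Big(\frac{27m}{\sqrt n}\Big)^{n+1},$$

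and that $N_{\rm opt}$ and $N_{\rm feas}$ satisfy the same estimates with exponent $n$.

The square root comes from non-commutativity. For $m=n\to\infty$ we obtain $N_{\rm eig}=n^{n/2}e^{O(n)}$, whereas an operator with commuting coefficients has at most $22^{n+1}$ strict local minima.

The exponent $n+1$, on the other hand, requires very little non-convexity. Theorem 4.4 shows that for fixed $n\ge2$ it is reached by an affine operator plus one term $B_{12}x_1x_2$. For instance,

$$\lambda_1(A_0+A_1x_1+A_2x_2+B_{12}x_1x_2)$$

can have on the order of $m^3$ strict local minima, although it depends on only $2m(m+1)$ coefficients.

Section 2 collects the tools. The upper bounds are proved in section 3 and the examples are built in section 4.

## 2. Preparation and preliminary results.

**2.1. General definitions.** An operator $\mathcal F:\mathbb R^n\to\mathbb S^m$ is *quadratic* if its entries are polynomials of degree at most 2. We write $\mathcal F'(x)^*G=(\operatorname{tr}(G\,\partial_i\mathcal F(x)))_{i=1}^n$. The Clarke subdifferential of $f=\lambda_1\circ\mathcal F$ is (cf. [6, 17])

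$$\partial f(x)=\{\mathcal F'(x)^*G:\ G\succeq0,\ \operatorname{tr}G=1,\ \mathcal F(x)G=f(x)G\}.$$

If $0\in\partial f(x)$, then $x$ is a *critical point* and $f(x)$ a *critical value*. Local minima are critical points.

The following standard observation lets us pass between counting points and counting values.

**Lemma 2.1.** *Let $C_1,\dots,C_N\subset\mathbb R^n$ be nonempty, compact and pairwise disjoint, and let $h$ be continuous. For almost all $c\in\mathbb R^n$, the function $h(x)+c^\top x$ has exactly one minimizer on each $C_i$, and the $N$ minimal values are distinct.*

*Proof.* For compact $C\ne\emptyset$ the function $c\mapsto\min_{x\in C}(h(x)+c^\top x)$ is concave, and every minimizer is a supergradient. It is differentiable almost everywhere, and there the minimizer is unique. Apply this to all $C_i$ and all $C_i\cup C_j$. □

We also use Finsler's lemma [10]: if a quadratic form $q$ is positive definite on the kernel of a positive semidefinite form $\pi$, then $q+\Lambda\pi$ is positive definite for all large $\Lambda$.

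**2.2. Facts from algebraic geometry.** We rely on three published results.

**(A1)** *Bézout inequality* [13, Thm. 1]. Let $X$ be an irreducible complex affine variety. The common zero set in $X$ of polynomials of degrees at most $d_1,\dots,d_s$, where $d_i\ge1$, has at most $d_1\cdots d_s\deg X$ irreducible components.

**(A2)** *Determinantal varieties* [4], [12, Ex. 19.10]. Let $1\le r<k$. The minors of order $k-r+1$ of a $k\times k$ matrix $Y$ of indeterminates generate a prime ideal $I$. Its zero set has codimension $r^2$ and degree

$$\delta(k,r)=\prod_{i,j=1}^r\frac{k-r+i+j-1}{i+j-1}.$$

Each factor is at least $1+(k-r)/(2r)$, so

$$\delta(k,r)\ge(k/2r)^{r^2}. \tag{2.1}$$

**(A3)** *Gröbner degeneration* [21], [7, ch. 15]. These minors form a Gröbner basis of $I$ for a term order which selects their main diagonal products. Hence the ideal generated by those products has the same Hilbert function as $I$. Suppose that integer weights $w_{ab}$ make the main diagonal the unique lightest term of each minor. Then the Zariski closure of

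$$\{(Y,\epsilon)\in\mathbb C^{k\times k}\times\mathbb C:\ \epsilon\ne0,\ \operatorname{rank}(\epsilon^{w_{ab}}Y_{ab})\le k-r\} \tag{2.2}$$

meets $\epsilon=0$ exactly in the common zero set of the diagonal products [7, Thm. 15.17].

**2.3. Wells.** We shall certify local minima by strict inequalities, which survive small changes of the data.

**Definition 2.2.** *A family of size $d$ on an open set $\Omega\subset\mathbb R^n$ consists of quadratic forms*

$$q(x,t;v)=v^\top(tE-\mathcal F(x))v,\qquad x\in\Omega,\ t\in\mathbb R,\ v\in\mathbb R^d,$$

*with $\mathcal F$ continuous and $E\succeq0$ constant, and of subspaces $L(x)\subset\mathbb R^d$. It is free if $L(x)=\mathbb R^d$ for all $x$. A compact set $Q\subset\Omega$ is a well at level $t$ if*

*(W1) for some $p\in Q$ the form $q(p,t;\cdot)$ is positive definite on $L(p)$;*

*(W2) for every $x\in\partial Q$ there is $v\in L(x)$ with $q(x,t;v)<0$.*

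*The family has $k\times w$ wells if it has $kw$ pairwise disjoint wells, divided into $k$ groups of $w$, such that the wells of each group share a level.*

For a free family with $E=I$, the two conditions say that $f(p)<t<\min_{\partial Q}f$, where $f=\lambda_1\circ\mathcal F$.

**Lemma 2.3.** *(a) Let $\pi(x;\cdot)$ be a positive semidefinite form, continuous in $x$, with kernel $L(x)$. For large $\Lambda$, finitely many given wells of $(q,L)$ are wells of the free family $q+\Lambda\pi$, at the same levels.*

*(b) If $Q,Q'$ are wells at level $t$ of free families $q,q'$, then $Q\times Q'$ is a well at level $t$ of the free family $q(x,t;v)+q'(x',t;v')$.*

*Proof.* In (a), the vectors used in (W2) lie in the kernel of $\pi$, and (W1) follows from Finsler's lemma. In (b), (W1) is clear. A boundary point $(x,x')$ has $x\in\partial Q$ or $x'\in\partial Q'$, and we use the negative vector of that summand. □

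The next lemma removes squares and turns wells into minima.

**Lemma 2.4.** *Suppose a free family of size $d$ on $\mathbb R^\nu\times\mathbb R^{n-\nu}$, $1\le\nu<n$, has $k\times w$ wells, and that $\mathcal F(y,u)=\mathcal F_1(y)+\mathcal F_2(u)$ with $\mathcal F_1$ quadratic and $\mathcal F_2$ linear. Then for all $m\ge d$,*

$$N_{\rm eig}(n,m)\ge kw,\qquad N_{\rm opt}(n,m)\ge w,\qquad N_{\rm feas}(n,m)\ge w.$$

*The $kw$ minima may be taken to have distinct values. If $\nu=1$, the operators realizing these bounds need only one bilinear term.*

*Proof.* By adding the squares of $m-d$ new coordinates to $q$, we may assume $d=m$. For $\eta>0$ put $z=y_1+\dots+y_\nu+\eta u_1$. Replace $E$ by $E_\eta=E+\eta I$, and replace each square $y_i^2$ in $\mathcal F$ by

$$y_i^2+\eta y_iu_1=y_iz-\sum_{j\ne i}y_iy_j.$$

Call the result $\mathcal F_\eta$. Since eigenvalues are continuous and wells are compact, all $kw$ wells persist for small $\eta$. In the linear coordinates $x=(y,z,u_2,\dots,u_{n-\nu})$ the operator

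$$\mathcal B=E_\eta^{-1/2}\mathcal F_\eta E_\eta^{-1/2}$$

has the form (1.1). If $\nu=1$, its only product is $y_1z$. With $f=\lambda_1\circ\mathcal B$, each well $Q$ at level $t$ satisfies $\min_Qf<t<\min_{\partial Q}f$.

Apply Lemma 2.1 to $f$ and the wells, with $c$ small. The function $f(x)+c^\top x=\lambda_1(\mathcal B(x)+c^\top x\,I)$ then has a strict local minimum in the interior of each well, and the values are distinct.

Now fix a group of $w$ wells at level $t$ and let $S=\{x:\mathcal B(x)-tI\preceq0\}$. The $w$ sets $S\cap Q$ are nonempty, compact and open in $S$. Each therefore contains a component of $S$. By Lemma 2.1, for almost every $c$ each also contains a strict local minimum of $c^\top x$ on $S$. □

## 3. Upper bounds.

In this section $\mathcal F:\mathbb R^n\to\mathbb S^m$ is any quadratic operator and $f=\lambda_1\circ\mathcal F$. No genericity is assumed.

**3.1. Optimality conditions.** Let $\phi$ be a real polynomial of degree at most 2. A feasible point $x$ of the program $\min\{\phi(x):\mathcal F(x)\preceq0\}$ is a *KKT point* if there is a multiplier $G\succeq0$ with

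$$\mathcal F(x)G=0,\qquad\nabla\phi(x)+\mathcal F'(x)^*G=0.$$

Put

$$D_r(n,m)=4^n\binom{mr+n}{n},\qquad D(n,m)=D_{\lfloor\sqrt{2n}\rfloor}(n,m).$$

From $\binom Nn\le(eN/n)^n$ and $4e(1+\sqrt2)<27$ we get

$$D_r(n,m)\le\big(4e(1+mr/n)\big)^n,\qquad D(n,m)\le(27m/\sqrt n)^n\ \text{ if } m\ge\sqrt n. \tag{3.1}$$

We combine a Bézout argument in the manner of [8, 14] with the rank reduction of Barvinok [2] and Pataki [18].

**Lemma 3.1.** *Let $r\ge1$. On the KKT points having a multiplier of rank at most $r$, the function $\phi$ takes at most $D_r(n,m)$ values. On the set of all KKT points it takes at most $D(n,m)$ values.*

*Proof.* 1) Write the multiplier as $G=VV^\top$ with $V\in\mathbb R^{m\times r}$. Then $(x,V)$ lies in the complex algebraic set $Z\subset\mathbb C^n\times\mathbb C^{m\times r}$ given by

$$\mathcal F(x)V=0,\qquad\partial_i\phi(x)+\operatorname{tr}(V^\top\partial_i\mathcal F(x)V)=0,\quad i=1,\dots,n. \tag{3.2}$$

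The function $\operatorname{tr}(V^\top\mathcal F(x)V)$ vanishes on $Z$. Differentiating it along a smooth arc in $Z$ gives

$$0=2\operatorname{tr}(\dot V^\top\mathcal F(x)V)+\sum_i\dot x_i\operatorname{tr}(V^\top\partial_i\mathcal F(x)V)=-\nabla\phi(x)^\top\dot x.$$

The smooth part of an irreducible variety is connected and dense. Hence $\phi$ is constant on each irreducible component of $Z$.

2) Embed $\mathbb C^n\times\mathbb C^{m\times r}$ by all monomials of degree at most 2 in $x$ and at most 1 in $V$. The image is an affine chart of the Segre–Veronese variety $\mathbb P^n\times\mathbb P^{mr}$ of bidegree $(2,1)$, whose degree is $2^n\binom{mr+n}{n}$. In the new coordinates the equations $\mathcal F(x)V=0$ are linear, and the other $n$ equations in (3.2) have degree at most 2. By (A1), $Z$ has at most $D_r(n,m)$ irreducible components. This proves the first statement.

3) Let $G=VV^\top$ be a multiplier of least rank $\rho$ at a KKT point, with $V\in\mathbb R^{m\times\rho}$. If $\rho(\rho+1)/2>n$, there is a nonzero $Y\in\mathbb S^\rho$ with $\mathcal F'(x)^*(VYV^\top)=0$. After changing sign and scaling, $\lambda_1(Y)=1$. Then $V(I-Y)V^\top$ is a multiplier of smaller rank, a contradiction. Thus $\rho\le\sqrt{2n}$, which gives the second statement. □

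**3.2. Unconstrained program.** A point $x$ is critical for $f$ exactly when $(x,f(x))$ is a KKT point of $\min\{t:\mathcal F(x)-tI\preceq0\}$, a program in $n+1$ variables. This leads to the following

**Proposition 3.2.** *The function $f$ has at most $D(n+1,m)$ critical values and at most $D(n+1,m)$ strict local minima. If the coefficient matrices of $\mathcal F$ commute, both bounds improve to $D_1(n+1,m)$.*

*Proof.* The bound on critical values is Lemma 3.1. Given $N$ strict local minima, surround them by disjoint closed balls on whose boundaries $f$ is larger than at the centres. By Lemma 2.1 there is a small $c$ for which $\lambda_1(\mathcal F(x)+c^\top x\,I)$ has $N$ local minima with distinct values. Hence $N\le D(n+1,m)$.

In the commuting case we may assume that $\mathcal F$ is diagonal, and then so is its perturbation. A multiplier $G$ can now be replaced by $vv^\top$, where $v_i=\sqrt{G_{ii}}$. So Lemma 3.1 applies with $r=1$. □

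For $m=n$, (3.1) gives $D_1(n+1,n)\le(8e)^{n+1}<22^{n+1}$, as announced in section 1.2.

**3.3. Constrained program.** Here a local minimum need not have a multiplier. We avoid this difficulty by relaxing the constraint.

**Proposition 3.3.** *The set $S=\{x:\mathcal F(x)\preceq0\}$ has at most $D(n,m)$ connected components, and a linear function has at most $D(n,m)$ strict local minima on $S$.*

*Proof.* 1) Let $\phi$ have degree at most 2. Suppose $Q_1,\dots,Q_N$ are disjoint compact sets with points $p_i\in S\cap Q_i$ such that $\phi>\phi(p_i)$ on $S\cap\partial Q_i$. We claim $N\le D(n,m)$.

By compactness there is $\theta>0$ with $\max\{f,\phi-\phi(p_i)\}\ge\theta$ on each $\partial Q_i$. By Proposition 3.2 we can choose $\epsilon\in(0,\theta)$ which is not a critical value of $f$. Apply Lemma 2.1 to $\phi$ and the sets $Q_i\cap\{f\le\epsilon\}$, with $c$ small. The minimizers lie in the interiors of the $Q_i$. They are therefore local minima of $\phi(x)+c^\top x$ subject to $f(x)\le\epsilon$, and their values are distinct.

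They satisfy the F. John conditions [6, Thm. 6.1.1]. The multiplier of the objective cannot vanish, since $\epsilon$ is not a critical value. So they are KKT points for the operator $\mathcal F-\epsilon I$, and Lemma 3.1 proves the claim.

2) For strict local minima of a linear function $\phi$, take small balls as the $Q_i$.

3) The semialgebraic set $S$ has finitely many components, all closed. Choose $R$ so that each meets $\{\|x\|<R\}$, and let $C_i$ be their intersections with $\{\|x\|\le R\}$. For small $\rho>0$ the sets

$$Q_i=\{x:\|x\|\le R,\ \operatorname{dist}(x,C_i)\le\rho\}$$

are disjoint and $S\cap Q_i=C_i$. Points of $S\cap\partial Q_i$ have norm $R$, so 1) applies with $\phi(x)=\|x\|^2$. □

## 4. Lower bounds.

Fix an integer $k\ge2$. For $x>0$ let

$$\mu(x)=\Big(1,\frac1{x+1},\dots,\frac1{x+k}\Big)^\top.$$

By partial fractions, the functions $g^\top\mu(x)$ with $g\in\mathbb R^{k+1}$ are exactly the quotients $P(x)/\prod_{l=1}^k(x+l)$ with $\deg P\le k$. In particular, we may prescribe $k$ positive zeros.

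**Definition 4.1.** *A chained family of depth $j\ge0$ is a family with parameters $(x,u)\in(0,\infty)\times\mathbb R^j$ such that:*

*(i) the form $q(u,t;v)$ is independent of $x$ and affine in $u$;*

*(ii) there are $j+1$ disjoint lists $a^i=(a^i_0,\dots,a^i_k)$, $0\le i\le j$, of coordinates of $v$, called chains, and the subspaces are*

$$L(x)=\{v:\ a^i=a^i_0\,\mu(x)\ \text{ for } 0\le i\le j\}.$$

**4.1. Wells at many levels.** The construction starts with one variable. At each level we create $k$ wells and reserve one of them to hold all the wells of the lower levels.

**Lemma 4.2.** *There is a chained family of depth $0$ and size $2k+1$ with $k\times(k-1)$ wells.*

*Proof.* We construct functions $h_i=g_i^\top\mu$ for $i=k,\dots,1$, and open intervals $(1,2)=J_k\supset\dots\supset J_0$, such that $\sum_{l>i}h_l^2<1$ on $J_i$.

Given $J_i$ with $i\ge1$, choose disjoint nondegenerate compact intervals $I_{i,1},\dots,I_{i,k}\subset J_i$. Let $h_i$ vanish exactly at their midpoints, and scale it so that $|h_i|>1$ at their endpoints. Then

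$$H_i=\sum_{l\ge i}h_l^2$$

is smaller than 1 at the midpoints and larger than 1 at the endpoints. Let $J_{i-1}\subset I_{i,k}$ be an open interval on which $H_i<1$. By construction, the intervals $I_{i,\nu}$ with $\nu<k$ are pairwise disjoint.

For $\tau>1$ and $v=(a,\xi)\in\mathbb R^{k+1}\times\mathbb R^k$, with chain $a$, set

$$q(t;v)=a_0^2+\sum_{l=1}^k\big[(1+\tau^{-2l}t)\,\xi_l^2-2\xi_l\,g_l^\top a\big].$$

Let $t>0$ and $\kappa_l=1+\tau^{-2l}t$. On $L(x)$ we have

$$q(t;v)=\sum_l\kappa_l\Big(\xi_l-\frac{h_l(x)}{\kappa_l}a_0\Big)^2+\Big(1-\sum_l\frac{h_l(x)^2}{\kappa_l}\Big)a_0^2.$$

Take $t=t_i=\tau^{2i-1}$ and let $\tau\to\infty$. Then $\kappa_l\to1$ for $l\ge i$ and $\kappa_l\to\infty$ for $l<i$, so the last bracket tends to $1-H_i(x)$. Only finitely many midpoints and endpoints have to be checked. Hence for large $\tau$ every $I_{i,\nu}$ is a well at level $t_i$. □

**4.2. Adding a variable.** The next step makes the dependence on the old variable $x$ affine and multiplies the number of wells by $k$. We rename the old variable $s$ and put

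$$\beta(s)=\sum_{l=1}^k\frac1{s+l}.$$

For $z\in\mathbb R$ and $a,b\in\mathbb R^{k+1}$ consider the forms

$$\Phi(s,z;a)=\sum_{l=1}^k\big[(s+l)a_l^2-2a_0a_l\big]+z\,a_0^2,$$

$$\Psi(s,z;b)=\sum_{l=1}^k l\big[(s+l)b_l^2-2b_0b_l\big]+(k-sz)\,b_0^2.$$

Both are affine in $s$, and in each of them $z$ occurs in one coefficient only. Completing squares and using $k-\sum_l l/(s+l)=s\beta(s)$, we find for $s>0$

$$\Phi=\sum_l(s+l)\Big(a_l-\frac{a_0}{s+l}\Big)^2+(z-\beta(s))\,a_0^2, \tag{4.1}$$

$$\Psi=\sum_l l(s+l)\Big(b_l-\frac{b_0}{s+l}\Big)^2+s\,(\beta(s)-z)\,b_0^2. \tag{4.2}$$

Thus the two forms are simultaneously positive semidefinite exactly on the curve $z=\beta(s)$, and there $\Phi$ penalizes departure from $a=a_0\mu(s)$. A new variable will make $z$ run through its range $k$ times.

**Lemma 4.3.** *If there is a chained family of depth $j$ and size $d$ with $k\times w$ wells, then there is one of depth $j+1$ and size $d+(j+3)k+1$ with $k\times kw$ wells.*

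*Proof.* 1) Write the parameters of the given family as $(s,u)$. For $\Lambda>0$ define a free family with parameters $(z,s,u)$ by

$$\hat q=q(u,t;v)+\Lambda\sum_{i=0}^j\Phi(s,z;a^i)+\Psi(s,z;b),\qquad(v,b)\in\mathbb R^d\times\mathbb R^{k+1}.$$

For each of the given wells $Q$, at level $t$, put

$$\hat Q=\{(z,s,u):\ (s,u)\in Q,\ |z-\beta(s)|\le1\}.$$

These sets are compact and pairwise disjoint. We show that for large $\Lambda$ each is a well of $\hat q$ at the level of $Q$.

2) Every boundary point of $\hat Q$ falls under one of three cases.

- If $z>\beta(s)$, take $v=0$ and $b=\mu(s)$. Then $\hat q=s(\beta(s)-z)<0$ by (4.2).
- If $z\le\beta(s)$ and $(s,u)\in\partial Q$, take $b=0$ and $v\in L(s)$ with $q(u,t;v)<0$. By (4.1) all terms $\Phi$ are nonpositive, so $\hat q<0$.
- If $z=\beta(s)-1$, take $a^0=\mu(s)$ and set all other coordinates to zero. Then $\hat q=q(u,t;v)-\Lambda$. Since $Q$ is compact, this is negative for all $(s,u)\in Q$ once $\Lambda$ is large.

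This proves (W2).

3) Let $(s,u)\in Q$ be the point from (W1). At $z=\beta(s)$ the form $\sum_i\Phi(s,z;a^i)$ on $\mathbb R^d$ is positive semidefinite with kernel $L(s)$. By Finsler's lemma, $q+\Lambda\sum_i\Phi$ is positive definite there for large $\Lambda$. Fix one $\Lambda$ which serves for all wells, here and in 2). Now decrease $z$ slightly. The form in $v$ stays positive definite, and $\Psi$ becomes positive definite by (4.2). This proves (W1).

4) Choose $R$ with $|z|<R$ on all $\hat Q$, and let

$$\gamma(x)=C\prod_{\nu=1}^k\frac{x-\nu}{x+\nu}=g^\top\mu(x).$$

The zeros $1,\dots,k$ are simple. So for large $C$ there are $k$ disjoint open intervals in $(0,\infty)$, each mapped homeomorphically onto $(-R,R)$ by $\gamma$. After the substitution $z=\gamma(x)$, each $\hat Q$ gives $k$ wells in the variables $(x,s,u)$. We obtain $k\times kw$ wells.

5) It remains to write this family in chained form. The variable $z$ occurs in $\hat q$ only in the terms $\Lambda z(a^i_0)^2$ and $-sz\,b_0^2$. For each of the $j+2$ coordinates $\alpha_0\in\{a^0_0,\dots,a^j_0,b_0\}$ introduce $k$ new coordinates $\alpha_1,\dots,\alpha_k$, and replace

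$$z\,\alpha_0^2\quad\text{by}\quad\alpha_0\,g^\top\alpha,\qquad\alpha=(\alpha_0,\dots,\alpha_k).$$

The $j+2$ lists $\alpha$ are the new chains; the old chain conditions are no longer imposed. The resulting form is independent of $x$ and affine in $(s,u)$. On the subspace where $\alpha=\alpha_0\mu(x)$ for all new chains, it equals $\hat q$ with $z=\gamma(x)$, and $(v,b)$ are free coordinates on that subspace. So it has the wells found in 4). Its size is $d+(k+1)+(j+2)k$. □

**4.3. Operators with one product.** Start with Lemma 4.2 and apply Lemma 4.3 for $j=0,\dots,n-2$. Then use Lemma 2.3(a) with

$$\pi(x;v)=\sum_i\sum_{l=1}^k\big((x+l)a^i_l-a^i_0\big)^2.$$

The outcome is a free family on $\mathbb R\times\mathbb R^{n-1}$ whose operator is a quadratic function of $x$ plus a linear function of $u$. It has

$$\text{size }\ n+\tfrac12kn(n+3)\qquad\text{and}\qquad k\times k^{n-1}(k-1)\ \text{ wells}. \tag{4.3}$$

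Lemma 2.4 with $\nu=1$ now gives the following

**Theorem 4.4.** *Let $n,k\ge2$ and $m\ge n+\frac12kn(n+3)$. Among the operators*

$$\mathcal B(x)=A_0+\sum_{i=1}^nA_ix_i+B_{12}x_1x_2\in\mathbb S^m$$

*there is one for which (1.2) has at least $k^n(k-1)$ strict local minima. There is also one for which, with a suitable $c$, program (1.3) has at least $k^{n-1}(k-1)$ strict local minima, lying in different components of the feasible set.*

By Propositions 3.2 and 3.3, the orders $m^{n+1}$ and $m^n$ are optimal for fixed $n$. They therefore also hold for biaffine operators, where the variables are split into two nonempty groups and only products across the split occur.

**4.4. Many variables in a small matrix.** The size (4.3) grows too fast with $n$ to give the sharp dependence on both parameters. We therefore use it only for two variables, and handle the others $r^2$ at a time in a block of size $k$.

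The idea of obtaining real solutions by degenerating a variety to a union of linear spaces is taken from real enumerative geometry; see Sottile [20]. We give the argument in the form needed here.

**Lemma 4.5.** *Let $1\le r<k$. There is an affine map $M:\mathbb R^{r^2}\to\mathbb R^{k\times k}$ such that $\{y:\operatorname{rank}M(y)\le k-r\}$ has at least $\delta(k,r)$ isolated points at which the rank is exactly $k-r$.*

*Proof.* 1) Take $w_{ab}=(a-b)^2$. By the rearrangement inequality, the main diagonal is the unique lightest term of every minor. For a minor $\Delta$ of order $k-r+1$ whose diagonal has weight $\omega$, put

$$\Delta_\epsilon(Y)=\epsilon^{-\omega}\Delta\big((\epsilon^{w_{ab}}Y_{ab})\big).$$

This is a real polynomial in $(Y,\epsilon)$, and $\Delta_0$ is the diagonal product. Let $\mathcal V$ be the closure of (2.2). By (A2) it is irreducible of dimension $k^2-r^2+1$. All $\Delta_\epsilon$ vanish on it.

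2) The diagonal products are squarefree monomials. Their common zero set is the union of the subspaces $\{Y:Y_e=0\text{ for }e\in C\}$, where $C$ runs through the minimal sets of positions which meet every such diagonal. By (A2) and the equality of Hilbert functions in (A3), exactly $\delta(k,r)$ of these sets have $r^2$ elements. We consider only those. By minimality, for each $e\in C$ there is a minor $\Delta^e$ whose diagonal meets $C$ in $e$ alone.

3) Let $\ell(y)=(\ell_{ab}(y))$ be a matrix of real affine functions on $\mathbb R^{r^2}$ in general position: any $r^2$ of them have exactly one common zero, and no $r^2+1$ have a common zero. Let $p_C$ be the common zero of the $\ell_e$, $e\in C$. These points are distinct, and $Y^C=\ell(p_C)$ vanishes exactly at the positions in $C$. By (A3), $(Y^C,0)\in\mathcal V$.

The differential of $\Delta^e_0$ at $Y^C$ is a nonzero multiple of $dY_e$. Hence the $r^2$ equations $\Delta^e_\epsilon(Y)=0$, $e\in C$, define a complex manifold of dimension $k^2-r^2+1$ near $(Y^C,0)$. It contains the germ of $\mathcal V$, which has the same dimension. The two sets therefore coincide near this point.

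4) The real system $\Delta^e_\epsilon(\ell(y))=0$, $e\in C$, has an invertible Jacobian in $y$ at $(p_C,0)$. For small real $\epsilon$ it has a unique real solution $p_C(\epsilon)$ near $p_C$. By 3), $(\ell(p_C(\epsilon)),\epsilon)\in\mathcal V$.

Fix a small $\epsilon>0$ and set $M(y)=(\epsilon^{w_{ab}}\ell_{ab}(y))$. Then the $p_C(\epsilon)$ are distinct isolated points of the set where $\operatorname{rank}M\le k-r$. At $M(p_C(\epsilon))$ the differential of $\Delta^e$ is nonzero. Its partial derivatives are, up to sign, minors of order $k-r$, so the rank is exactly $k-r$. □

Each of these points can be enclosed in a well without increasing the size of the matrix.

**Lemma 4.6.** *Let $1\le r<k$. There is a free family of size $k$ on $\mathbb R^{r^2}$, with $E=0$ and quadratic $\mathcal F$, which has at least $(k/2r)^{r^2}$ pairwise disjoint wells.*

*Proof.* Take $M$ and its $\delta(k,r)$ points $p$ from Lemma 4.5. Write $M_1$ for the first $k-r$ rows and $M_2$ for the other $r$ rows. After multiplying $M$ on the left by a generic invertible matrix, $M_1(p)$ has rank $k-r$ at every $p$. Thus $\ker M_1(p)=\ker M(p)$.

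Choose disjoint closed balls $Q$ centred at the points $p$, on whose boundaries $\operatorname{rank}M\ge k-r+1$. On these boundaries the $(k-r+1)$-th largest singular value of $M$ is at least some $\sigma>0$. Put

$$q(y;v)=\tfrac12\sigma^2\|v\|^2-\|M_2(y)v\|^2,\qquad L(y)=\ker M_1(y).$$

Condition (W1) holds at $p$, because $M_2(p)$ vanishes on $L(p)$.

Let $y\in\partial Q$. Since $\dim L(y)\ge r$, the space $L(y)$ contains a unit vector $v$ in the span of the first $k-r+1$ right singular vectors of $M(y)$. Then $\|M_2(y)v\|=\|M(y)v\|\ge\sigma$, which gives (W2).

Finally apply Lemma 2.3(a) with $\pi(y;v)=\|M_1(y)v\|^2$, and use (2.1). □

**4.5. The order in both parameters.** We can now assemble the pieces.

**Theorem 4.7.** *Let $n\ge2$ and $m\ge27\sqrt n$. Then*

$$\Big(\frac{m}{27\sqrt n}\Big)^{n+1}\le N_{\rm eig}(n,m)\le\Big(\frac{27m}{\sqrt n}\Big)^{n+1},$$

$$\Big(\frac{m}{27\sqrt n}\Big)^{n}\le N_{\rm opt}(n,m),\ N_{\rm feas}(n,m)\le\Big(\frac{27m}{\sqrt n}\Big)^{n}.$$

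*The same estimates hold if all quadratic operators are admitted.*

*Proof.* The upper bounds, for quadratic operators, follow from (3.1) and Propositions 3.2 and 3.3.

For the lower bounds put $k=\lfloor(m-2)/9\rfloor$. Since $m\ge30$,

$$k\ge\frac{m-10}9\ge\frac{2m}{27}\ge2\sqrt n.$$

By Lagrange's theorem, $n-2$ is a sum of at most four positive squares $r_i^2$, the sum being empty if $n=2$. Each $r_i$ satisfies $r_i\le\sqrt n<k$.

The family (4.3) in two variables has size $5k+2$ and $k\times k(k-1)$ wells. Add to it, in separate variables, the family of Lemma 4.6 for each $r_i$. These have $E=0$, so their wells are wells at every level. By Lemma 2.3(b) we get a free family in $n$ variables, of size at most $9k+2\le m$, with $k\times w$ wells, where

$$w\ge k(k-1)\prod_i\Big(\frac k{2r_i}\Big)^{r_i^2}\ge\Big(\frac k{2\sqrt n}\Big)^n\ge\Big(\frac m{27\sqrt n}\Big)^n.$$

Its operator is a quadratic function of $n-1$ variables plus a linear function of the remaining one. Since also $k\ge m/(27\sqrt n)$, Lemma 2.4 gives all three lower bounds. □

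In particular, matrices of size $\lceil54\sqrt n\rceil$ suffice for $2^{n+1}$ strict local minima, and for $2^n$ feasible components.

**4.6. Comments and extensions.** Let us return to the failure case of the constrained bundle method in [17, section 3.10].

**Corollary 4.8.** *For $n\ge2$ and $m\ge27\sqrt n$ there is a bilinear operator such that $\mathcal B(x)\prec0$ is solvable, while $f=\lambda_1\circ\mathcal B$ has at least $(m/(27\sqrt n))^{n+1}-1$ strict local minima with $f>0$.*

*Proof.* The minima constructed for Theorem 4.7 have distinct values. Subtract a multiple of the identity from $\mathcal B$ so that the lowest value becomes negative and the others are positive. □

Near such a point $\bar x$ the improvement function $\max\{c^\top(x-\bar x),f(x)\}$ of [17] agrees with $f$. The stopping test of that algorithm is therefore satisfied at $\bar x$, although $\bar x$ is infeasible.

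*Remark.* The examples can be given compact level sets, as required in [17, Thm. 3.13], by the augmentation used in [17, Lemma 3.17]. Let $A$ be an injective linear map from $\mathbb R^n$ into the traceless symmetric matrices of size $\lceil\sqrt{2n}\,\rceil$. Then $\lambda_1\circ A$ is coercive, and appending the block $Ax-\nu I$ with $\nu$ large leaves $f$ unchanged on the wells.

*Remark.* For $m\ge n$ and large $n$, nearly all minima constructed for Theorem 4.7 are highly non-smooth. They have distinct values, so by Lemma 3.1 at most $D_r(n+1,m)\le(8emr/n)^{n+1}$ of them have a largest eigenvalue of multiplicity at most $r$. For $1\le r\le\sqrt n/1200$ this is a fraction less than $2^{-n-1}$ of the total. At all the others, the enlarged subdifferential of [17] involves more than $r$ eigenvectors, however small the enlargement.

*Remark.* For fixed $n\ge2$, the exponent $n+1$ also needs non-commuting coefficients. In the commuting case $f$ is a maximum of $m$ quadratic polynomials, which by Lemma 2.1 and the stability of wells we may take in general position. Strict local minima with at most $n$ active polynomials number $O(m^n)$, by Proposition 3.2 applied to each active set. The others are vertices of the upper envelope, and Sharir [19] bounds their number by $O(m^{n+\epsilon})$ for every $\epsilon>0$.

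## 5. Conclusion.

For $n\ge2$ and $m\ge27\sqrt n$ we have determined the largest number of strict local minima of the programs (1.2) and (1.3), and the largest number of components of a BMI feasible set, up to an absolute constant in the base. For fixed $n\ge2$, one product of two variables produces the full order of growth in $m$.

Each of our wells contains a local minimum for all nearby data, so the lower bounds are not due to degeneracy. The constructions do use widely separated scales, and they give no information on how often local minima occur in applications. We have not determined the best constants, the order of growth when $m$ is small compared with $\sqrt n$, or the joint dependence on $n$ and $m$ for operators with a single product.

## REFERENCES

[1] N. Amenta, G.M. Ziegler, *Deformed products and maximal shadows of polytopes*, Contemp. Math., 223 (1999), pp. 57–90.

[2] A.I. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom., 13 (1995), pp. 189–202.

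[3] G. Berkolaiko, I. Zelenko, *Morse inequalities for ordered eigenvalues of generic self-adjoint families*, arXiv:2304.04331.

[4] W. Bruns, U. Vetter, *Determinantal Rings*, Lect. Notes in Math. 1327, Springer, 1988.

[5] J. Bu, A. Mesbahi, M. Mesbahi, *On topological and metrical properties of stabilizing feedback gains: the MIMO case*, arXiv:1904.02737.

[6] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[7] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, 1995.

[8] H. Fawzi, M. Safey El Din, *A lower bound on the positive semidefinite rank of convex bodies*, SIAM J. Appl. Algebra Geom., 2 (2018); arXiv:1705.06996.

[9] H. Feng, J. Lavaei, *Connectivity properties of the set of stabilizing static decentralized controllers*, SIAM J. Control Optim., 58 (2020), pp. 2790–2820.

[10] P. Finsler, *Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen*, Comment. Math. Helv., 9 (1936/37), pp. 188–192.

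[11] K.-C. Goh, M.G. Safonov, G.P. Papavassilopoulos, *Global optimization for the biaffine matrix inequality problem*, J. Global Optim., 7 (1995), pp. 365–380.

[12] J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.

[13] J. Heintz, *Definability and fast quantifier elimination in algebraically closed fields*, Theoret. Comput. Sci., 24 (1983), pp. 239–277.

[14] D. Henrion, S. Naldi, M. Safey El Din, *Real root finding for low rank linear matrices*, arXiv:1506.05897.

[15] J. Milnor, *On the Betti numbers of real varieties*, Proc. Amer. Math. Soc., 15 (1964), pp. 275–280.

[16] J. Nie, K. Ranestad, B. Sturmfels, *The algebraic degree of semidefinite programming*, Math. Programming, 122 (2010), pp. 379–405.

[17] D. Noll, P. Apkarian, *Spectral bundle methods for non-convex maximum eigenvalue functions. Part 1: first-order methods*, Math. Programming, 104 (2005), pp. 701–727.

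[18] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

[19] M. Sharir, *Almost tight upper bounds for lower envelopes in higher dimensions*, Discrete Comput. Geom., 12 (1994), pp. 327–345.

[20] F. Sottile, *Enumerative real algebraic geometry*, arXiv:math/0107179.

[21] B. Sturmfels, *Gröbner bases and Stanley decompositions of determinantal rings*, Math. Z., 205 (1990), pp. 137–144.

*Note on Lemma 4.3.* Multiplying a count by letting a new variable sweep repeatedly through an earlier construction is the principle behind the deformed products of polytopes in [1].
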